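\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}{\mathfrak{S}}
\newcommand{\mem}{\mathbf{M}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spans}{\mathrm{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psup}{\Pr\nolimits^{\sup}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{prob}{Problem}[section]

\title{Optimal Reachability with Gates and Projective Measurements:\\
Uncomputable in General, Computable with Phase Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-dimensional quantum Markov decision processes (qMDPs) in which every action is a unitary gate, every measurement outcome is observed, and the scheduler may use the operations in any order or stay idle. We call such a qMDP polar if its gates can undo, to any accuracy, the unitary factor of every product of its operators. This holds whenever the measurements are projective and each measured projection has a phase gate of infinite order. For qMDPs with algebraic entries we prove that polarity is decidable, and that the supremum reachability probability of any subspace in a polar qMDP is computable to any accuracy $\eps$. Moreover, $\eps^{-\kappa}$ measurements suffice to come within $\eps$ of it, where $\kappa$ is computable from the qMDP. Without polarity the problem is unsolvable already for one gate of order two and one projective measurement, or for two projective measurements alone: for each $0<\delta<1$, in a dimension depending only on $\delta$, no algorithm distinguishes probability $1$ from probability at most $\delta$.
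\end{abstract}

\section{Introduction}

Much of the usefulness of Markov decision processes in verification comes from one algorithmic fact: the best probability of reaching a target can be computed. Ying and Ying \cite{YY14} introduced quantum Markov decision processes (qMDPs) to bring this kind of analysis to quantum programs and protocols. A scheduler of a qMDP chooses among super-operators and measurements, and each choice may depend on the outcomes seen so far.

In general, the supremum reachability probability of a qMDP cannot be computed \cite[Theorem 3.4]{YY14}. The reason given there is classical. A super-operator can make random choices that the scheduler never sees, so qMDPs inherit the undecidability of probabilistic automata \cite{MHC03,GO10}. This argument says nothing about the usual setting of a quantum protocol, where the actions are gates and all randomness comes from observed measurements. In that setting a pure state stays pure and is always known to the scheduler, as the state of an ordinary Markov decision process is. Ying and Ying showed that, even with unitary actions, it is EXPTIME-hard to decide whether the supremum is $1$, and they left the exact complexity of that question open.

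This paper asks when the supremum can be computed in the unitary setting. A sequence of gates and outcomes acts by an operator $K$ with a polar decomposition $K=U|K|$. The positive factor records what was learnt about the input. The unitary factor is a rotation that came with it. We show that the supremum is computable if the gates can always undo this rotation, and that it is uncomputable in general if they cannot.

\textbf{\textit{Contribution of the paper}}: We consider qMDPs with algebraic entries, unitary actions including the identity, and no restriction on the order of operations. We define the class of \emph{polar} qMDPs and prove that membership in it is decidable. For a polar qMDP we compute the supremum reachability probability to any accuracy $\eps$, together with an $\eps$-optimal scheduler whose number of measurements is polynomial in $1/\eps$. The degree of the polynomial depends on the qMDP, but not on the initial state or the target. Every system of gates and projective measurements becomes polar once a suitable phase gate is added for each measured projection. Without such gates we prove that the supremum cannot be approximated at all, even for two projective measurements in a fixed dimension. It follows that the problem shown to be EXPTIME-hard in \cite{YY14} is undecidable for unitary actions.

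\textbf{\textit{Related work}}: When there are no measurements, the supremum is a maximum over a compact group, and it is computable by the results of Blondel, Jeandel, Koiran and Portier \cite{BJKP05} and of Derksen, Jeandel and Koiran \cite{DJK05}. Our algorithm builds on theirs and allows an unbounded number of measurements with feedback. Dynamic programming handles feedback over a finite horizon \cite{FSPJ14} or with discounting \cite{TX19}. Controllability when all unitaries are available is studied in \cite{AT11}. The closest classical counterpart of our bound that we know is the theorem of Braverman and Schneider \cite{BS16} that a computable number of rounds suffices to approximate information complexity.

On the negative side, it is undecidable whether some sequence of outcomes has probability exactly zero \cite{EMG12}, and whether a goal state can be reached with certainty in finitely many steps \cite{BBA14}. Both results use non-projective measurements. Wolf, Cubitt and P\'erez-Garc\'ia \cite{WCP11} proved that exceeding a fidelity threshold with noisy gates is undecidable, with a margin that decays exponentially in the number of steps. Our negative result has a constant gap and needs only projective measurements.

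Several ideas in the proofs come from elsewhere. The reading of the polar decomposition given above, and the growth of purity under measurement, are standard \cite{FJ01}. Measurement operators in the complexification of a group of gates were considered in \cite{BKOV03}. Smoothing an approximate solution of a Bellman inequality to obtain a rate of convergence is an idea of Krylov \cite{Kry00}. The reduction adapts Mihailova's construction \cite{Mih58}, completes rational matrices by sums of four squares as in \cite{EMG12}, and amplifies a small probability by restarting as in \cite{YS10}.

\textbf{\textit{Organisation of the paper}}: Section \ref{sec:def} defines unitary and polar qMDPs and gives examples. Section \ref{sec:main} states the results. The algorithms are developed in Section \ref{sec:pos}, and undecidability is proved in Section \ref{sec:neg}. Section \ref{sec:concl} lists what remains open.

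\section{Definitions and Examples}\label{sec:def}

\subsection{Basics of Quantum Theory}

The state space is $\hs=\mathbb{C}^d$, and $P_E$ is the orthogonal projection onto a subspace $E$. For a matrix $K$ we write $|K|=\sqrt{K^\dag K}$. Matrices carry the inner product $\langle K,K'\rangle=\tr(K^\dag K')$, whose norm is denoted $\|K\|$. The trace norm is denoted $\|K\|_1$. A measurement is a finite family $M=\{M_m\}$ with $\sum_m M_m^\dag M_m=I$, with one operator for each outcome. It is projective if every $M_m$ is an orthogonal projection. All matrices given to an algorithm have algebraic entries, and a subspace is given by its projection.

\subsection{Unitary Quantum Markov Decision Processes}

\begin{defi}
A \emph{unitary qMDP} is a triple $\M=\langle\hs,Act,\mem\rangle$, where $Act$ is a finite set of unitary matrices, called gates, with $I\in Act$, and $\mem$ is a finite set of measurements. A \emph{scheduler} $\s$ maps each history of gates and measurement outcomes to an element of $Act\cup\mem$.
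\end{defi}

These are the qMDPs of \cite{YY14} in which all actions are unitary, every operation is always enabled, and the scheduler may idle. For a history $w$, let $K_w$ be the product of its gates and measurement operators, with later factors on the left. The state after $n$ steps from a density matrix $\rho$ is
$$\rho(n,\s)=\sum_w K_w\rho K_w^\dag,$$
where $w$ ranges over the histories of length $n$ that follow $\s$. A \emph{protocol} is a scheduler run for a fixed finite number $n$ of steps. Its \emph{channel} is $\rho\mapsto\rho(n,\s)$. It \emph{uses at most $N$ measurements} if each of its histories does.

\subsection{Reachability Probability}

\begin{defi}
The supremum reachability probability of a subspace $B$ from $\rho$ is
$$\Psup(\rho\vDash\Diamond B)=\sup_\s\limsup_{n\to\infty}\tr(P_B\rho(n,\s)).$$
\end{defi}

This is the quantity of \cite[Theorem 3.3]{YY14}. Since a scheduler may idle from any step on, it equals the supremum of $\tr(P_B\rho(n,\s))$ over all protocols.

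We do not assume that $B$ is invariant under the gates and measurement operators. An invariant target is obtained by adding a final test. Let $\M^B$ have two more basis states $|\mathrm{acc}\rangle$ and $|\mathrm{rej}\rangle$. Extend each gate, and one operator of each measurement, by the identity on these states, and extend the other operators by zero. Add one measurement whose operators are the projection onto the new states, the maps $|\mathrm{acc}\rangle\langle b|$ for $b$ in an orthonormal basis of $B$, and the maps $|\mathrm{rej}\rangle\langle b'|$ for $b'$ in an orthonormal basis of $B^\perp$.

\begin{lem}\label{lem:invariant}
The subspace $\spans\{|\mathrm{acc}\rangle\}$ is invariant in $\M^B$. Its supremum reachability probability from a state $\rho$ on $\hs$ equals $\Psup(\rho\vDash\Diamond B)$ in $\M$.
\end{lem}

\begin{proof}
Invariance is immediate. A protocol of $\M$ followed by the new measurement has the same probability of success. Conversely, a protocol of $\M^B$ gives a protocol of $\M$ that is at least as good, by idling from the first use of the new measurement onwards.
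\end{proof}

\subsection{Polar Quantum Markov Decision Processes}

Let $G$ be the closure of the set of all products of gates and of scalars of modulus one. It is a compact group. Put
$$\Pi=\{gb: g\in G,\ b\geq 0\}.$$
This set is closed, and $K\in\Pi$ if and only if $K=g|K|$ for some $g\in G$.

\begin{defi}
A unitary qMDP is \emph{polar} if every product of its gates and measurement operators belongs to $\Pi$.
\end{defi}

A \emph{phase gate} for a projection $P$ is a unitary $e^{i\theta P}$ with $\theta/\pi$ irrational. One may take $e^{i\theta}=(3+4i)/5$.

\begin{prop}\label{prop:phase}
Suppose that each measurement operator of a unitary qMDP has the form $\sum_j t_jP_j$, where $t_j>0$ and the $P_j$ are mutually orthogonal projections that have phase gates in $G$. Then the qMDP is polar. In particular, it is polar if its measurements are projective and each measured projection has a phase gate in $G$.
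\end{prop}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra of $G$. The set $G\exp(i\mathfrak g)$ is a group, namely the complexification of $G$ \cite[Chapter 5]{OV90}. Its closure is therefore a monoid contained in $\Pi$. The powers of a phase gate for $P_j$ are dense in $\{e^{itP_j}:t\in\mathbb{R}\}$, so $iP_j\in\mathfrak g$. Also $iI\in\mathfrak g$. Hence the monoid contains
$$\sum_j t_jP_j=\lim_{t\to\infty}\exp\Big(\sum_j(\log t_j)P_j-t\big(I-\sum_jP_j\big)\Big).$$
It contains the gates as well, and thus all products.
\end{proof}

\begin{exam}
The proposition puts no condition on the remaining gates. It covers singlet--triplet measurements with exchange gates, because an exchange gate of irrational angle is, up to a scalar, a phase gate for the singlet projection. In the same way it covers fermionic linear optics with phase shifters and occupation measurements.
\end{exam}

\begin{exam}
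The following qMDPs are also polar.
\begin{enumerate}
\item A universal gate set with arbitrary measurements. Here $\Pi$ contains all matrices.
\item Permutation gates with diagonal positive measurement operators. Every product is a product of the gates times a diagonal positive matrix.
\item Two polar qMDPs acting on the two factors of a tensor product under one scheduler. Here $gb\otimes g'b'=(g\otimes g')(b\otimes b')$.
\end{enumerate}
\end{exam}

The next example shows the main obstacle to bounding the number of measurements.

\begin{exam}\label{ex:weak}
Take a qutrit with the measurement $\{|2\rangle\langle2|,\,I-|2\rangle\langle2|\}$, a phase gate for $|2\rangle\langle 2|$, and a rotation of infinite order in the plane of $|1\rangle$ and $|2\rangle$. On $\spans\{|0\rangle,|1\rangle\}$, a rotation by $\theta$ followed by the measurement has the effects $\sin^2\theta\,|1\rangle\langle1|$ and $I-\sin^2\theta\,|1\rangle\langle1|$. The angle can be arbitrarily small. Thus one projective measurement yields arbitrarily weak ones, and there is no positive lower bound on the progress made in a step.
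\end{exam}

\section{Statement of Main Results}\label{sec:main}

\begin{prob}\label{prob:main}
Given a unitary qMDP $\M$, an initial state $\rho$, a subspace $B$ and a rational $\eps>0$, compute $\Psup(\rho\vDash\Diamond B)$ with error at most $\eps$.
\end{prob}

\subsection{Results for Polar qMDPs}

\begin{thm}\label{thm:decide}
It is decidable whether a unitary qMDP with algebraic entries is polar.
\end{thm}

\begin{thm}\label{thm:main}
Let $\M$ be a polar qMDP with algebraic entries.
\begin{enumerate}
\item One can compute from $\M$ an integer $\kappa$ such that, for all $\rho$, $B$ and $0<\eps\leq1/2$, some protocol using at most $\eps^{-\kappa}$ measurements ends in $B$ with probability at least $\Psup(\rho\vDash\Diamond B)-\eps$.
\item A single algorithm solves Problem \ref{prob:main} for all such $\M$ and outputs such a protocol.
\end{enumerate}
\end{thm}

The bound counts measurements only. We do not bound the number of gates between them. The same estimate allows us to shorten a protocol while preserving its whole channel.

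\begin{thm}\label{thm:compress}
For a polar qMDP with algebraic entries one can compute an integer $\kappa$ with the following property. For $0<\eps\leq1/2$, the channel of every protocol is within $\eps$, in diamond norm, of a finite convex combination of channels of protocols that use at most $\eps^{-\kappa}$ measurements.
\end{thm}

\subsection{Results for General Unitary qMDPs}

Let $\mathsf P=\{P_m\}$ be a projective measurement and $J$ a unitary with $J^2=I$. Write $J\mathsf PJ=\{JP_mJ\}$, and consider
$$\M_J=\langle\hs,\{I,J\},\{\mathsf P\}\rangle,\qquad
\M'_J=\langle\hs,\{I\},\{\mathsf P,J\mathsf PJ\}\rangle.$$

\begin{thm}\label{thm:neg}
For every $0<\delta<1$ there are a finite-dimensional space $\hs$, a projective measurement $\mathsf P$, a pure state $\rho$ and a one-dimensional subspace $B$, all rational, with the following property. No algorithm, given a rational symmetric orthogonal matrix $J$ for which one of the two cases below holds, decides which one holds.
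\begin{enumerate}
\item In both $\M_J$ and $\M'_J$, some scheduler brings the state into $B$ with probability $1$, in finite expected time, and keeps it there.
\item In both $\M_J$ and $\M'_J$, we have $\Psup(\rho\vDash\Diamond B)\leq\delta$.
\end{enumerate}
\end{thm}

Repeating a projective measurement has no effect, so in $\M'_J$ a scheduler can only alternate two measurements and choose when to stop. By Lemma \ref{lem:invariant}, the theorem also applies to invariant targets, as in \cite[Problem 3.3]{YY14}. The final test added in that lemma is not projective.

\begin{cor}
For unitary qMDPs of a fixed, sufficiently large dimension and invariant subspaces $B$, it is undecidable whether $\Psup(\rho\vDash\Diamond B)=1$. For each fixed $\eps<1/2$, Problem \ref{prob:main} is unsolvable for invariant $B$ in a dimension depending only on $\eps$.
\end{cor}

\section{Problems for Polar qMDPs}\label{sec:pos}

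We regard complex matrices as points of a real vector space and use four known facts.
\begin{itemize}
\item[(F1)] First-order formulas over the ordered field $\mathbb{R}$ define exactly the semialgebraic sets. Sentences with algebraic coefficients are decidable, and they have the same truth value over the real algebraic numbers (Tarski; see \cite{BCR98}).
\item[(F2)] An orbit of a compact linear group is the zero set of a real polynomial \cite[Chapter 3]{OV90}. Equations for the closure of a group generated by finitely many algebraic unitaries can be computed \cite{DJK05}. This applies to $G$, with $(3+4i)I/5$ as an extra generator.
\item[(F3)] On a connected open semialgebraic subset of $\mathbb{R}^n$, the Nash functions, that is, the real-analytic semialgebraic functions, form a Noetherian ring \cite[Section 8.7]{BCR98}.
\item[(F4)] If $t:(0,1)\to(0,\infty)$ is semialgebraic, then $t(s)>s^k$ for some $k$ and all small $s$ \cite[Section 2.6]{BCR98}.
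\end{itemize}

\subsection{Proof of Theorem \ref{thm:decide}}

Let $S$ be the monoid generated by $G$, the complex scalars and the measurement operators. Since $\Pi$ is closed, $\M$ is polar if and only if $S\subseteq\Pi$.

\begin{lem}\label{lem:ranges}
If $\M$ is polar, the ranges of the elements of $S$ form finitely many $G$-orbits.
\end{lem}

\begin{proof}
If $K=gb\in S$ with $g\in G$ and $b\geq0$, then $Kg^\dag=gbg^\dag$ is a positive element of $S$ with the same range. So it suffices to consider positive elements.

Let $a,b\in S$ be positive, with ranges $E$ and $F$ such that $\|P_E-P_F\|<1$. Then $E\cap F^\perp=F\cap E^\perp=\{0\}$, so $ba$ has kernel $E^\perp$ and range $F$. Thus $|ba|$ has range $E$, and $ba=g|ba|$ gives $F=gE$. The set of all projections is compact, so it has no infinite subset with pairwise distances at least $1$.
\end{proof}

An \emph{envelope} of $\M$ is a closed semialgebraic set $\K$ with $I\in\K\subseteq\Pi$ and $S\K\subseteq\K$.

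\begin{lem}\label{lem:envelope}
$\M$ is polar if and only if it has an envelope.
\end{lem}

\begin{proof}
An envelope contains $S$, which proves the ``if'' part. Suppose that $\M$ is polar. For each range $E$ of an element of $S$, let $\Omega_E$ be the set of all matrices with range exactly $E$. It is a connected open semialgebraic subset of $\mathrm{Hom}(\hs,E)$. Let $Z_E\subseteq\Omega_E$ be the common zero set of the Nash functions on $\Omega_E$ that vanish on $S\cap\Omega_E$. By (F3), $Z_E$ is semialgebraic.

For $L\in S$, the linear map $K\mapsto LK$ sends $\Omega_E$ into $\Omega_{LE}$ and preserves $S$. A Nash function vanishing on $S\cap\Omega_{LE}$ therefore pulls back to one vanishing on $S\cap\Omega_E$. Hence $LZ_E\subseteq Z_{LE}$. In particular $Z_{gE}=gZ_E$ for $g\in G$. By Lemma \ref{lem:ranges}, the union $Z$ of all $Z_E$ is a finite union of sets $GZ_E$. So $Z$ is semialgebraic, $I\in Z$ and $SZ\subseteq Z$.

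On $\Omega_E$ define $u(K)=(KK^\dag)^{-1/2}K$, with the inverse taken on $E$. This is a Nash map. We have $K\in\Pi$ if and only if $K=|K^\dag|g$ for some $g\in G$, that is, if and only if $u(K)\in P_EG$. By (F2), $P_EG$ is the zero set of a polynomial $q$. The Nash function $q\circ u$ vanishes on $S\cap\Omega_E$, and hence on $Z_E$. Thus $Z\subseteq\Pi$, and the closure of $Z$ is an envelope.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decide}]
The condition $S\K\subseteq\K$ need only be checked for $G$, the scalars and the measurement operators. So by (F2), being an envelope is a first-order condition on the coefficients of a formula defining $\K$. By (F1), if an envelope exists, then one exists with algebraic coefficients, and each candidate can be tested. Search in parallel for such an envelope and for a product of gates and measurement operators outside $\Pi$. By Lemma \ref{lem:envelope}, exactly one of the searches succeeds.
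\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:compress}}

From now on $\M$ is polar and $\K$ is the envelope just computed. We first make the Bellman inequality hold up to a small error in each step. Such errors could add up over the many weak steps of Example \ref{ex:weak}. We therefore smooth the value function and compare each weak step with a stronger one of nearly the same shape. The error then becomes proportional to the strength of the step, and it is paid for by the growth of a bounded potential. This works while the operator of the history stays away from matrices of smaller rank, and induction on the rank does the rest.

\paragraph{Value iteration.}
A \emph{payoff} is a function $f\geq0$ on $d\times d$ matrices such that
$$f(\lambda gK)=|\lambda|^2f(K),\qquad \big|\sqrt{f(K)}-\sqrt{f(K')}\big|\leq\|K-K'\|$$
for all $\lambda\in\mathbb{C}$, $g\in G$ and all $K,K'$. It follows that
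\begin{equation}\label{eq:lip}
f(K)\leq\|K\|^2,\qquad |f(K)-f(K')|\leq(\|K\|+\|K'\|)\,\|K-K'\|.
\end{equation}
A \emph{move} is a pair $\mu=(g,M)\in G\times\mem$. For any function $F$ on matrices, put
$$\Delta_\mu F(K)=\sum_mF(M_mgK)-F(K).$$
Note that $\Delta_\mu\|\cdot\|^2=0$. Given a payoff $f$, define $f_0=f$,
$$f_{j+1}(K)=\max\Big\{f_j(K),\ \max_{(g,M)}\sum_mf_j(M_mgK)\Big\},$$
and $f_\infty=\sup_jf_j$. By Minkowski's inequality, all these functions are payoffs, and so are their convex combinations.

For an operator $0\leq H\leq I$ on the Hilbert space of $d\times d$ matrices, the function
$$f^H(K)=\max_{g\in G}\langle gK,H(gK)\rangle$$
is a payoff.

\begin{lem}\label{lem:value}
$f^H_N(I)$ is the supremum of $\sum_w\langle K_w,HK_w\rangle$ over the protocols that use at most $N$ measurements. In particular, for $H(K)=P_BK\rho$ we have $f^H_\infty(I)=\Psup(\rho\vDash\Diamond B)$.
\end{lem}

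\begin{proof}
By induction on $N$, $f_N^H(K)$ is the maximum of $\sum_w\langle K_wK,H(K_wK)\rangle$ over finite decision trees with at most $N$ measurements on each branch and with arbitrary elements of $G$ as gates. Every protocol using at most $N$ measurements is such a tree. Conversely, each of the finitely many elements of $G$ in a tree can be approximated, up to a phase, by a product of gates. Idling then makes all branches equally long. Finally, $\langle K,P_BK\rho\rangle=\tr(P_BK\rho K^\dag)$.
\end{proof}

\paragraph{The strength and shape of a move.}
Let $E$ be a subspace of dimension $r\geq1$. Let $\mathcal Y_E$ be the set of traceless Hermitian operators $Y$ on $E$ with $P_E+Y\geq0$. They satisfy $\|Y\|\leq r$. For a move $(g,M)$ write
\begin{equation}\label{eq:effects}
P_Eg^\dag M_m^\dag M_mgP_E=p_m(P_E+Y_m),\qquad p_m\geq0,\quad Y_m\in\mathcal Y_E,
\end{equation}
with $Y_m=0$ if $p_m=0$. Then $\sum_mp_m=1$ and $\sum_mp_mY_m=0$. The \emph{strength} of the move on $E$ is
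$$\sigma=\sum_mp_m\|Y_m\|^2.$$
If $\sigma>0$, put $q_m=p_m\|Y_m\|^2/\sigma$, so that $\sum_mq_m=1$. Write $\hat Y=Y/\|Y\|$, with $\hat0=0$, and
$$\varrho(Y,Y')=\|Y-Y'\|+\|\hat Y-\hat Y'\|.$$
The \emph{distance} between two moves of positive strength with the same measurement is
$$\sum_m\big(|q_m-q'_m|+\varrho(Y_m,Y'_m)\big).$$
We call $E$ \emph{$(\zeta,c)$-regular} if every move of positive strength on $E$ is within distance $\zeta$ of a move with the same measurement and strength at least $c$.

Let $\Sigma_r$ be the compact set of all $K\in\K$ with $\|K\|=1$ and rank at most $r$. Let $\lambda_r(K)$ be the $r$th largest eigenvalue of $K^\dag K$.

\begin{lem}\label{lem:exponent}
One can compute $k\geq1$ such that the following hold for $0<s\leq1/2$ and $1\leq r\leq d$.
\begin{enumerate}
\item Every $K\in\Sigma_r$ with $\lambda_r(K)<s^k$ is within $s$ of a point of $\Sigma_{r-1}$.
\item Every $K\in\Sigma_r\setminus\Sigma_{r-1}$ is within $s$ of some $K'\in\Sigma_r\setminus\Sigma_{r-1}$ such that the range of $|K'|$ is $(s,s^k)$-regular.
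\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi(s,t)$ be the conjunction of these statements, for all $r$, with $t$ in place of $s^k$. It is a first-order formula with algebraic coefficients. It stays true when $s$ increases or $t>0$ decreases.

For each $s>0$ it holds for some $t>0$. For the first statement this follows from compactness, since a limit of points of $\Sigma_r$ with $\lambda_r\to0$ lies in $\Sigma_{r-1}$. For the second, note that the tuples $(q_m,Y_m,\hat Y_m)_m$ of the moves of positive strength on a fixed $E$ form a bounded set. So finitely many of these moves form an $s$-net, and $E$ is $(s,t)$-regular once $t$ is at most the least of their strengths. Now choose a finite $s$-net inside $\Sigma_r\setminus\Sigma_{r-1}$, and take a $t$ that works for each of its points.

The function $t(s)=\sup\{t\leq1:\varphi(s,t)\}$ is thus positive, non-decreasing and semialgebraic. By (F4) and monotonicity, $t(s)>s^k$ on $(0,1/2]$ for some $k$. By (F1) we can test $k=1,2,\dots$ until $\varphi(s,s^k)$ holds on this interval.
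\end{proof}

\paragraph{Smoothing.}
Moves multiply $K$ on the left, so we smooth by multiplying on the right. Let $\Xi$ be a $d\times d$ matrix of independent standard complex Gaussian variables. For a payoff $\bar f$ and $0<\eps\leq1/2$, put
\begin{equation}\label{eq:W}
W(K)=\mathbb{E}\,\bar f\big(K(I+\eta\Xi)\big),\qquad \eta=\eps/\sqrt d.
\end{equation}
We have $\mathbb{E}\|\eta K\Xi\|^2=\eps^2\|K\|^2$ and $\mathbb{E}\|K(I+\eta\Xi)\|^2\leq2\|K\|^2$. Hence $W/2$ is a payoff by Minkowski's inequality, and \eqref{eq:lip} gives
\begin{equation}\label{eq:close}
|W(K)-\bar f(K)|\leq3\eps\|K\|^2.
\end{equation}

\begin{lem}\label{lem:smooth}
Let $0<\tau\leq1/2$, and let $b\geq0$ have range $E$, with $\|b\|=1$ and $b^2\geq\tau P_E$. The function
$$\chi(Y)=W\big(\sqrt{b(P_E+Y)b}\,\big)$$
on $\mathcal Y_E$ is smooth for $\|Y\|<1$. Put $R(0)=0$ and
$$R(Y)=\frac{\chi(Y)-\chi(0)-D\chi(0)Y}{\|Y\|^2}\qquad(Y\neq0).$$
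Then $|R(Y)|\leq L$ and $|R(Y)-R(Y')|\leq L\sqrt{\varrho(Y,Y')}$ on $\mathcal Y_E$, where $L=C_d(\eps\tau)^{-6}$ and $C_d\geq1$ is computable from $d$ alone.
\end{lem}

\begin{proof}
The constants in $O(\cdot)$ below are computable from $d$. Let $r=\dim E$, and let $y$ be a positive definite operator on $E$. The random matrix $A=\sqrt y\,(I+\eta\Xi)$ has density $(\pi\eta^2)^{-rd}e^{\ell(y,A)}$ on $\mathrm{Hom}(\hs,E)$, where
$$\ell(y,A)=-d\log\det y-\eta^{-2}\|y^{-1/2}A-P_E\|^2.$$
So $W(\sqrt y)$ is the integral of $\bar f(A)\leq\|A\|^2$ against a Gaussian density that is smooth in $y$, and we may differentiate under the integral.

Suppose that $\frac\tau2P_E\leq y\leq\frac32P_E$. For $1\leq j\leq3$, the $j$th derivatives of $\log\det y$, $y^{-1}$ and $y^{-1/2}$ are $O(\tau^{-j-1})$. Those of $\ell$ in $y$ are therefore $O((\eps\tau)^{-2j}(1+\|A\|)^2)$. Hence the derivatives of $e^\ell$ of order at most three are $O((\eps\tau)^{-6}(1+\|A\|)^6e^\ell)$. The moments of $\|A\|$ up to order eight are $O(1)$. Taking $y=b(P_E+Y)b$, we find that the derivatives of $\chi$ of order at most three are $O((\eps\tau)^{-6})$ for $\|Y\|\leq1/2$. In this ball, Taylor's formula reads
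\begin{equation}\label{eq:taylor}
R(Y)=\int_0^1(1-t)\,D^2\chi(tY)[\hat Y,\hat Y]\,dt.
\end{equation}

On the whole of $\mathcal Y_E$ we have $\chi=O(1)$ and $|\chi(Y)-\chi(Y')|=O(\|Y-Y'\|^{1/2})$. This follows from \eqref{eq:lip} for $W/2$ and the Powers--St{\o}rmer inequality $\|\sqrt y-\sqrt{y'}\|^2\leq\|y-y'\|_1$ \cite{PS70}.

Now $|R(Y)|=O((\eps\tau)^{-6})$, by \eqref{eq:taylor} if $\|Y\|\leq1/2$ and by the definition otherwise. This also gives the second estimate when $\varrho(Y,Y')\geq1/4$. If $\varrho(Y,Y')<1/4$, then either both $\|Y\|,\|Y'\|\leq1/2$, and we use \eqref{eq:taylor} and the bounds on the second and third derivatives, or both $\|Y\|,\|Y'\|\geq1/4$, and we use the definition of $R$ and the H\"older bound on $\chi$.
\end{proof}

\paragraph{The potential.}
Put $\Phi(K)=\|K^\dag K\|^2/\|K\|^2$ and $\Phi(0)=0$. Then $0\leq\Phi(K)\leq\|K\|^2$ and $\Phi(\lambda gK)=|\lambda|^2\Phi(K)$.

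\begin{lem}\label{lem:potential}
Let $b$ be as in Lemma \ref{lem:smooth}. A move $\mu$ of strength $\sigma$ on $E$ satisfies $\Delta_\mu\Phi(b)\geq\tau^2\sigma/d$.
\end{lem}

\begin{proof}
Put $x=b^2$ and $t_m=\tr(xY_m)$, so that $0<1+t_m\leq d$. Let $\pi_m=p_m(1+t_m)$ and $x_m=b(P_E+Y_m)b/(1+t_m)$. By \eqref{eq:effects}, $\Phi(M_mgb)=\pi_m\|x_m\|^2$, $\sum_m\pi_m=1$ and $\sum_m\pi_mx_m=x$. Therefore
$$\Delta_\mu\Phi(b)=\sum_m\pi_m\|x_m-x\|^2=\sum_m\frac{p_m}{1+t_m}\,\|b(Y_m-t_mP_E)b\|^2.$$
Finally, $\|b(Y_m-t_mP_E)b\|\geq\tau\|Y_m-t_mP_E\|\geq\tau\|Y_m\|$, because $Y_m$ is traceless.
\end{proof}

We can now prove the central estimate.

\begin{prop}\label{prop:rate}
One can compute $\kappa_0$ such that
$$f_\infty(K)-f_N(K)\leq\eps\|K\|^2$$
for every payoff $f$, every $K\in\K$, every $0<\eps\leq1/2$ and every integer $N\geq\eps^{-\kappa_0}$.
\end{prop}

\begin{proof}
By homogeneity it suffices to prove this on $\Sigma_r$, by induction on $r$. The set $\Sigma_0$ is empty. Suppose that an exponent $\kappa'$ has been computed for $\Sigma_{r-1}$. Fix $f$ and $\eps$, and let $N=\lceil\eps^{-\kappa'}\rceil$. With $k$ from Lemma \ref{lem:exponent} and $C_d$ from Lemma \ref{lem:smooth}, put
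$$\tau=\eps^k,\quad L=C_d(\eps\tau)^{-6},\quad \gamma=\frac{\eps\tau^2}{d},\quad
\zeta=\Big(\frac{\gamma}{4L}\Big)^2,\quad c=\zeta^k,\quad n=\Big\lceil\frac{4}{c\gamma}\Big\rceil.$$
We show that
\begin{equation}\label{eq:goal}
f_\infty-f_{N+n}\leq16\eps\quad\text{on }\Sigma_r.
\end{equation}
Since $N+n$ is bounded by a computable power of $1/\eps$ that does not depend on $f$, replacing $\eps$ by $\eps/16$ then completes the induction.

\emph{Step 1: matrices close to smaller rank.}
Call a matrix $K\in\K$ of rank at most $r$ \emph{thick} if $K\neq0$ and $\lambda_r(K)\geq\tau\|K\|^2$, and \emph{thin} otherwise. By Lemma \ref{lem:exponent}, a thin matrix of norm one is within $\eps$ of $\Sigma_{r-1}$. The induction hypothesis and \eqref{eq:lip} give
\begin{equation}\label{eq:thin}
f_\infty(K)\leq f_N(K)+5\eps\|K\|^2\quad\text{for thin }K.
\end{equation}

\emph{Step 2: a small error in each step.}
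Let $\bar f=\frac1n\sum_{j=N}^{N+n-1}f_j$, so that $f_N\leq\bar f\leq f_{N+n}$. For every move $\mu$ and every matrix $K$, whether or not it lies in $\K$,
$$\Delta_\mu\bar f(K)\leq\frac1n\sum_{j=N}^{N+n-1}\big(f_{j+1}(K)-f_j(K)\big)\leq\frac{\|K\|^2}{n}.$$
Define $W$ by \eqref{eq:W}. Applying this inequality at $K(I+\eta\Xi)$ and taking expectations gives
\begin{equation}\label{eq:almost}
\Delta_\mu W(K)\leq2\|K\|^2/n.
\end{equation}

\emph{Step 3: an error proportional to the strength.}
Let $E$ be a $(\zeta,c)$-regular subspace of dimension $r$. Let $b\in\K$ be positive and thick, with range $E$ and $\|b\|=1$, and let $\mu=(g,M)$ be a move. Since $M_mgb\in\K\subseteq\Pi$, we have
$$W(M_mgb)=W(|M_mgb|)=p_m\chi(Y_m).$$
This is the step that needs polarity. If the strength $\sigma$ is zero, then all $Y_m$ vanish and $\Delta_\mu W(b)=0$. Otherwise $\sum_mp_mY_m=0$ cancels the linear terms, and
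\begin{equation}\label{eq:shape}
\Delta_\mu W(b)=\sigma\sum_mq_mR(Y_m).
\end{equation}
Choose a move $\mu'$ of strength at least $c$ within distance $\zeta$ of $\mu$. By \eqref{eq:almost} and \eqref{eq:shape} for $\mu'$,
$$\sum_mq'_mR(Y'_m)\leq\frac{2}{nc}\leq\frac\gamma2.$$
By Lemma \ref{lem:smooth}, the sums for $\mu$ and $\mu'$ differ by at most $L\zeta+L\sqrt\zeta\leq\gamma/2$. Together with Lemma \ref{lem:potential}, this shows that every move satisfies
\begin{equation}\label{eq:paid}
\Delta_\mu W(b)\leq\gamma\sigma\leq\eps\,\Delta_\mu\Phi(b).
\end{equation}

\emph{Step 4: a bound for all horizons.}
Keep $E$, and let $\K_E=\{K\in\K:K=KP_E\}$. This set is closed under left multiplication by $S$. Put
$$\Psi(K)=W(K)-\eps\Phi(K)+9\eps\|K\|^2.$$
By \eqref{eq:close}, every matrix $K$ satisfies
\begin{equation}\label{eq:sandwich}
f_N(K)+5\eps\|K\|^2\leq\Psi(K)\leq f_{N+n}(K)+12\eps\|K\|^2.
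\end{equation}
A thick $K\in\K_E$ has the form $\|K\|g_0b$, with $g_0\in G$ and $b$ as in Step 3. Absorbing $g_0$ into the move and using \eqref{eq:paid}, we get $\Delta_\mu\Psi(K)\leq0$ for all moves $\mu$.

We claim that $f_j\leq\Psi$ on $\K_E$ for all $j$. For $j=0$ this follows from \eqref{eq:sandwich}. Suppose that it holds for $j$. At a thin matrix it holds for $j+1$ by \eqref{eq:thin} and \eqref{eq:sandwich}. At a thick matrix $K$, every move satisfies
$$\sum_mf_j(M_mgK)\leq\sum_m\Psi(M_mgK)\leq\Psi(K),$$
so again $f_{j+1}(K)\leq\Psi(K)$. This proves the claim. Hence
$$f_\infty(K)\leq f_{N+n}(K)+12\eps\|K\|^2\quad\text{on }\K_E.$$

Finally, \eqref{eq:goal} is already known on $\Sigma_{r-1}$. By Lemma \ref{lem:exponent} with $s=\zeta\leq\eps$, every other point of $\Sigma_r$ is within $\eps$ of a matrix of norm one in $\K_E$, for some $(\zeta,c)$-regular $E$ of dimension $r$. By \eqref{eq:lip}, passing to that matrix changes $f_\infty-f_{N+n}$ by at most $4\eps$. This proves \eqref{eq:goal}.
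\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H(K)=P_BK\rho$ and $N=\lceil(\eps/2d)^{-\kappa_0}\rceil$. Then $N\leq\eps^{-\kappa}$ for a computable $\kappa$ that depends only on $\M$. As $I\in\K$ and $\|I\|^2=d$, Lemma \ref{lem:value} and Proposition \ref{prop:rate} give
$$f^H_N(I)\leq\Psup(\rho\vDash\Diamond B)\leq f^H_N(I)+\eps/2.$$
By Lemma \ref{lem:value}, some protocol using at most $N$ measurements succeeds with probability greater than $f_N^H(I)-\eps/2$. This proves part 1.

For algebraic $\rho$ and $P_B$, the number $f_N^H(I)$ is defined by a first-order formula that we can write down. By (F1) it is an algebraic number that we can compute. A protocol as above is then found by enumeration. This proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compress}]
The Choi operator of a protocol is $C=\sum_wK_w\langle K_w,\cdot\,\rangle$. It has trace $d$. Let $N=\lceil(\eps/3d)^{-\kappa_0}\rceil$, and let $\mathcal C$ be the closed convex hull of the Choi operators of protocols using at most $N$ measurements. For any protocol and any $0\leq H\leq I$, Lemma \ref{lem:value} and Proposition \ref{prop:rate} give
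$$\tr(HC)\leq f^H_\infty(I)\leq\max_{C'\in\mathcal C}\tr(HC')+\eps/3.$$
By the minimax theorem, a single $C'\in\mathcal C$ satisfies $\tr(H(C-C'))\leq\eps/3$ for all such $H$. Since $C-C'$ is traceless, $\|C-C'\|_1\leq2\eps/3$. Replace $C'$ by a finite convex combination within $\eps/3$ of it. The diamond distance of two channels is at most the trace norm of the difference of their Choi operators, so the theorem follows.
\end{proof}

\section{Problems for General Unitary qMDPs}\label{sec:neg}

A sequence of projections can also be traversed in reverse, and its reversal acts by the adjoint operator. We therefore need an undecidable orbit problem whose generators are closed under adjoints. We must also complete the generators to a measurement without creating another route to the target.

\subsection{An Orbit Problem Closed under Adjoints}

Fix a finitely presented group $\Gamma=\langle s_1,\dots,s_n\mid\mathcal R\rangle$ with undecidable word problem (Novikov--Boone; see \cite{LS77}). The matrices $u=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $v=u^T$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb{Z})$ (Sanov; see \cite{LS77}). Identify $s_j$ with $u^{2j-1}v^{2j}$, so that $s_j^T=u^{2j}v^{2j-1}$.

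These $2n$ matrices freely generate a group $F$. Indeed, their exponents of $u$ are distinct, and so are their exponents of $v$. At each junction of a reduced word, the adjacent powers thus either belong to different letters or merge into a non-zero power.

Let $\mathcal A$ be the following finite set of linear maps on $\mathbb{R}^{2\times2}$:
\begin{itemize}
\item the identity;
\item $z\mapsto szs^{-1}$, where $s$ or $s^{-1}$ is one of the $s_j$ or $s_j^T$;
\item $z\mapsto tz$, where $t$ or $t^{-1}$ is a relator in $\mathcal R$ or the transpose of one.
\end{itemize}
This set is closed under inverses and under adjoints for the trace inner product. Its maps preserve integrality and determinants.

Let $w$ be a word in the $s_j^{\pm1}$, regarded as a matrix. Call a matrix \emph{admissible} if it is a real multiple of a matrix in the $\mathcal A$-orbit of $w$, or of an integer matrix with determinant $0$, $2$ or $-2$. The maps in $\mathcal A$ preserve admissibility.

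\begin{lem}\label{lem:orbit}
If $w=1$ in $\Gamma$, then $I$ lies in the $\mathcal A$-orbit of $w$. Otherwise every admissible $z$ satisfies
$$\langle I/\sqrt2,z\rangle^2\leq\tfrac9{10}\|z\|^2.$$
\end{lem}

\begin{proof}
Let $F_0$ be the normal closure of $\mathcal R\cup\mathcal R^T$ in $F$. The maps in $\mathcal A$ preserve $F_0$. Their compositions include left multiplication by any conjugate of an element of $\mathcal R\cup\mathcal R^T$ or of its inverse. So the orbit of $I$ is $F_0$. Sending every $s_j^T$ to $1$ shows that $w\in F_0$ if and only if $w=1$ in $\Gamma$. This proves the first claim.

Suppose that $w\neq1$ in $\Gamma$. The orbit of $w$ lies in $F$ and avoids $I$. It avoids $-I$ because $F$ is torsion-free. Hence every non-zero admissible matrix is a multiple of a non-scalar integer matrix $z=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ with $\det z\leq2$. Put
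$$x=(a+e)^2,\qquad y=(a-e)^2+(b+c)^2+(b-c)^2.$$
Then $y\geq1$, $x+y=2\|z\|^2$ and $x-y\leq4\det z\leq8$. So $x\leq9y$, and
$$\frac{\langle I/\sqrt2,z\rangle^2}{\|z\|^2}=\frac{x}{x+y}\leq\frac9{10}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

We construct $J$ from $w$ so that the first case of the theorem holds if $w=1$ in $\Gamma$, and the second holds otherwise. We begin with $\delta=9/10$.

\textbf{The gate}. Let $V$ be the orthogonal sum of copies of $\mathbb{R}^{2\times2}$, called \emph{blocks}, indexed by $0$, $1$ and the maps $A\in\mathcal A$. Let $e_i$ be its standard basis vectors, and let $\bar w\in V$ be $w$ placed in block $0$. For a rational $c>0$, let $X$ be the symmetric operator on $V$ whose only non-zero blocks are
$$X_{A0}=cI,\qquad X_{1A}=cA,\qquad X_{01}=cI\qquad(A\in\mathcal A)$$
and their transposes. Put $D=I-X^2-c^2\bar w\bar w^T$.

For each $i<j$, subtract from $D$ the matrix $\frac12|D_{ij}|(e_i\pm2e_j)(e_i\pm2e_j)^T$, with the sign of $D_{ij}$. What remains is diagonal and tends to $I$ as $c\to0$. Choose $c$ so small that it is positive and that $X$ has operator norm at most $1/2$. Then $D$ is a non-negative rational combination of the matrices $aa^T$, where $a$ ranges over the vectors $e_i$ and $e_i\pm2e_j$ with $i<j$. Write each coefficient as a sum of four rational squares. We obtain a rational matrix $R$ with
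$$RR^T=I-X^2.$$
Its first column is $c\bar w$, and it has four further columns, possibly zero, proportional to each vector $a$. Its size does not depend on $w$. Every block of every column of $R$ is admissible.

Define
$$J=\begin{pmatrix}X&R\\R^T&T\end{pmatrix},\qquad T=I-R^T(I-X)^{-1}R.$$
This matrix is rational and symmetric. From $RR^T=(I+X)(I-X)$ we get $RT=-XR$ and $T^2=I-R^TR$. Hence $J^2=I$.

\textbf{Measurement, initial state and target}. Let $\hs$ be the complex space on which $J$ acts. Call its basis vectors outside $V$ \emph{lines}. They correspond to the columns of $R$. The measurement $\mathsf P$ has one projection for each block and one for each line. The initial state $\psi$ is the line of the column $c\bar w$. The target is spanned by the unit vector $\phi$ that is $I/\sqrt2$ in block $0$. None of $\hs$, $\mathsf P$, $\psi$ and $\phi$ depends on $w$.

\textbf{The case $w\neq1$}. Call a vector \emph{basic} if it is a real multiple of a line or an admissible matrix in a single block. If $x$ is basic, then every block of $Jx$ is admissible. For a line this is the property of $R$ noted above. For a block it holds because $\mathcal A$ is closed under adjoints. So measuring $x$ or $Jx$ gives a basic vector.

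As $\psi$ is basic and $J^2=I$, every history of $\M_J$ leads to a vector $x$ or $Jx$ with $x$ basic. Its component in block $0$ is admissible. By Lemma \ref{lem:orbit}, the normalised state has squared overlap at most $9/10$ with $\phi$. The same holds in $\M'_J$, since each of its operators is a product of operators of $\M_J$.

\textbf{The case $w=1$}. A \emph{round} consists of applying $J$ and then measuring. From $\psi$, one round gives $w$ in block $0$ with positive probability. From $z$ in block $0$, the outcomes $A,1,0$ give a positive multiple of $Az$ in block $0$. By Lemma \ref{lem:orbit}, we reach $\phi$ with positive probability. We can then return to $\phi$ in two rounds, through block $1$, or in three, with $A$ the identity. So for every large $j$, the state $\phi$ is reached from $\psi$ in exactly $j$ rounds with positive probability.

Suppose that a line $\ell$ is reached from $\psi$ with a non-zero amplitude $\langle\ell|JP_{m_j}J\cdots P_{m_1}J|\psi\rangle$. All these matrices are symmetric, so the reversed outcomes lead from $\ell$ to $\psi$ with the same amplitude. Moreover, from a unit vector $x$ in a block, one round leads to a line with probability $1-\|Xx\|^2\geq3/4$. There are finitely many lines. Hence there are an even number $N$ and $p>0$ with the following property: from every state reachable from $\psi$ by whole rounds, exactly $N$ further rounds lead to $\pm\phi$ with probability at least $p$.

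The scheduler performs rounds in groups of $N$ and computes the current state from the outcomes. It idles for ever once a group ends in $\pm\phi$. The probability that $j$ groups all fail is at most $(1-p)^j$, so it succeeds with probability $1$ in finite expected time. The same scheduler works in $\M'_J$, because measuring $J\mathsf PJ$ and then $\mathsf P$ has the operators $P_{m'}JP_mJ$ of two rounds.

\textbf{Amplification}. Given $\delta$, choose $h$ with $(9/10)^h\leq\delta$, and use $J^{\otimes h}$, $\mathsf P^{\otimes h}$, $\psi^{\otimes h}$ and $\phi^{\otimes h}$. Every history leads to a tensor product of states reachable in one copy. If $w\neq1$, its squared overlap with the target is at most $(9/10)^h$. If $w=1$, the copies evolve independently during a group of $N$ rounds, so all of them end in $\pm\phi$ with probability at least $p^h$. The scheduler above, stopping when this happens, again succeeds in finite expected time. An algorithm separating the two cases would therefore solve the word problem of $\Gamma$. \qed

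\section{Conclusions}\label{sec:concl}

Observing every outcome is not enough to make the supremum reachability probability of a qMDP computable: two projective measurements already defeat every approximation algorithm. For unitary qMDPs, the probability is computable when the gates can undo the rotations caused by measurement. This condition is decidable, and for projective measurements it is guaranteed by phase gates.

Several questions remain. Our algorithm finds an envelope and an exponent by search, so we have no bound on its running time or on $\kappa$ in terms of the dimension. It approximates the supremum and does not decide whether the supremum is exactly $1$. Polarity is only a sufficient condition, and it would be useful to extend the method to programs whose control flow restricts the order of measurements. Finally, the measurements in Theorem \ref{thm:neg} have many outcomes, and we do not know whether uncomputability persists for gates and two-outcome projective measurements.

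\end{document}
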